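\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notn}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\makeatletter
\let\c@equation\c@thm
\makeatother
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tA}{\widetilde{A}_n}
\newcommand{\tG}{\widetilde{G}_n}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\title[The Limiting Eigenvalue Distribution]{The Limiting Eigenvalue Distribution of the Watts-Strogatz Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the adjacency matrix of the Watts-Strogatz random graph on $n$ vertices, with the even mean degree $k$ and the rewiring probability $p$ fixed. Nakkirt found the first three limiting moments of its eigenvalue distribution. We find the moments of every order, with error $O(1/n)$, which proves a conjecture of Meunier and O'Rourke, and we prove a central limit theorem for them. The eigenvalue distribution converges almost surely, in the Kolmogorov distance, to a law $\mu_{k,p}$. We show that this law has no atoms if and only if $p=0$, or $p=1$ and $k\ge4$. For $0<p<1$ it has an atom at $-1$, whose mass has exact order $p$ as $p\to0$. For every $p$ its continuous part has mass at least $(1-\sqrt{2/k})^2$, and for $p>0$ its support is the whole real line.
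\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Watts and Strogatz \cite{WS} proposed the small-world random graph as a model for networks that have both many triangles and short distances. It is obtained from a ring lattice by moving one end of some of the edges to a random vertex. We use the version of the construction studied by Nakkirt \cite{Nak}.

\medskip
\noindent\textbf{Required:}
\begin{enumerate}
\item An even integer $k\ge2$, a number $p\in[0,1]$, and an integer $n>k$. We always write $m=k/2$ and $q=1-p$.
\item The ring lattice on $\Z_n$, with edges $\{i,i+d\}$ for $i\in\Z_n$ and $1\le d\le m$.
\end{enumerate}
\textbf{Define:}
\begin{enumerate}
\item A \emph{slot} is a pair $e=(i,d)$ as above. Its \emph{source} is $i$ and its \emph{length} is $d$.
\item $\mathbf N(i)$ is the set of neighbors of $i$ in the current graph.
\end{enumerate}
\textbf{Algorithm:} Visit the slots $(i,d)$ in lexicographic order.
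\begin{itemize}
\item With probability $q$, independently of the past, leave $\{i,i+d\}$ in place.
\item Otherwise replace it by $\{i,j\}$, where $j$ is uniform on the complement of the forbidden set $F=\{i-m,\dots,i+m\}\cup\mathbf N(i)$. If that complement is empty, do nothing.
\end{itemize}

\begin{defn}
The output is denoted by $G_n$, and its law by $SW(n,k,p)$.
\end{defn}

\begin{rem}\label{rem:variant}
Throughout, $k$ and $p$ are fixed and $n\to\infty$. Implied constants may depend on every parameter except $n$. Our proofs apply without change to the version of the algorithm in \cite{MO}, where the forbidden set is $\{i,i+d\}\cup\mathbf N(i)$.
\end{rem}

Farkas, Der\'enyi, Barab\'asi and Vicsek \cite{FDBV} studied the spectrum of this graph numerically. Nakkirt \cite{Nak} proved that the first two moments of the eigenvalue distribution are $0$ and $k$, and that the expected third moment tends to $\frac34k(k-2)q^3$. Alimohammadi, I\c{s}\i k and Saberi \cite{AIS} found the local limit, called the \emph{full fuzz}, of the variant in which loops and multiple edges are allowed. Meunier and O'Rourke \cite{MO} proved a semicircle law when $pk\to\infty$ and $k=o(n)$. For fixed $k$ and $p$ they conjectured that the limiting moments are the expected numbers of closed walks at the root of the full fuzz, and they evaluated these numbers up to length five.

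We prove this conjecture for all lengths, together with an error term and a central limit theorem. We then describe the limiting law. For the variant of \cite{AIS}, the mere existence of a limit in probability can also be deduced from local convergence and the general continuity of spectral measures \cite{ATV}. That argument does not say whether the limit has atoms or a continuous part, and these questions take up the second half of the paper. The theorems are stated at the end of Section \ref{sec:method}.

\section{The Eigenvalue Distribution}

\begin{defn}
Let $A_n$ be the adjacency matrix of $G_n$, with eigenvalues $\lambda_1,\dots,\lambda_n$. We write $A_n\sim SW(n,k,p)$. The \emph{eigenvalue distribution} is $\mu_n=\frac1n\sum_{j}\delta_{\lambda_j}$.
\end{defn}

An \emph{atom} of a measure is a point of positive mass. The \emph{continuous part} of the measure is what remains when all atoms are removed. A \emph{totally real algebraic integer} is a root of a monic integer polynomial with only real roots. Almost sure statements hold however the graphs $G_n$ are coupled for different $n$.

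We compare $G_n$ with the variant of \cite{AIS}, in which no vertex is forbidden.

\begin{defn}
For each slot $e=(i,d)$, let $\xi_e$ be Bernoulli with mean $p$ and let $U_e$ be uniform on $\Z_n$, all independent. Put $T_e=i+d$ if $\xi_e=0$, and $T_e=U_e$ if $\xi_e=1$. The multigraph $\tG$ has one edge $i\to T_e$ for each slot. This edge is a \emph{kept lattice edge} if $\xi_e=0$, and a \emph{shortcut} if $\xi_e=1$. With $E_{ij}$ the matrix units, its symmetric adjacency matrix is
\[
\tA=\sum_{e=(i,d)}\big(E_{i,T_e}+E_{T_e,i}\big).
\]
\end{defn}

Directions are ignored when we speak of neighbors, connectedness or bridges. Each step of a walk is an edge together with one of the two ways to traverse it.

\section{The Method of Moments}\label{sec:method}

The $\ell$th moment of $\mu_n$ is $\frac1n\Tr(A_n^\ell)$, and $\Tr(A_n^\ell)$ counts the closed walks of length $\ell$ in $G_n$. Likewise $\Tr(\tA^\ell)$ counts those in $\tG$. We sort walks by the subgraph they trace.

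\begin{defn}
A \emph{pattern} $\Gamma$ is a finite connected directed multigraph in which each edge has a length $d\in\{1,\dots,m\}$ and a type $t\in\{0,1,2,\dots\}$, such that no two edges leaving the same vertex agree in both length and type. Edges of type $0$ are \emph{lattice edges}, and the others are \emph{shortcuts}. The \emph{clusters} are the components left after deleting the shortcuts. Let $a(\Gamma)$, $s(\Gamma)$ and $c(\Gamma)$ be the numbers of lattice edges, shortcuts and clusters. We call $\Gamma$
\begin{enumerate}
\item \emph{flat} if some map $x:V(\Gamma)\to\Z$ is injective on each cluster and satisfies $x(v)-x(u)=d$ for every lattice edge $u\to v$ of length $d$;
\item \emph{tree-like} if it is flat and every shortcut is a bridge;
\item \emph{proper} if all types are $0$ or $1$, and the edges leaving any one vertex have distinct lengths.
\end{enumerate}
\end{defn}

For $\ell\ge1$, let $\mathcal W_\ell$ be the finite set of isomorphism classes of pairs $(\Gamma,w)$, where $\Gamma$ is a proper tree-like pattern and $w$ is a closed walk of length $\ell$ that uses every edge of $\Gamma$. Define
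\begin{equation}\label{eq:M}
M_\ell=\sum_{(\Gamma,w)\in\mathcal W_\ell}q^{a(\Gamma)}p^{s(\Gamma)}.
\end{equation}
The case $\ell=3$ of \eqref{eq:main} below is the main theorem of \cite{Nak}.

\begin{thm}\label{thm:moments}
Fix an even $k\ge2$ and $p\in[0,1]$, and let $A_n\sim SW(n,k,p)$. For every $\ell\ge1$,
\begin{equation}\label{eq:main}
\E\Big[\frac1n\Tr(A_n^\ell)\Big]=M_\ell+O\Big(\frac1n\Big),
\end{equation}
and $\frac1n\Tr(A_n^\ell)\to M_\ell$ almost surely. The number $M_\ell$ is the expected number of closed walks of length $\ell$ at the root of the full fuzz. The first values are $M_1=0$, $M_2=k$, $M_3=\frac34k(k-2)q^3$, and
\begin{align*}
M_4&=2k^2-kq^2+\tfrac13k(k-2)(2k-5)q^4,\\
M_5&=\tfrac{15}4k(k-2)(k-q)q^3+\tfrac5{192}k(k-2)(23k^2-134k+216)q^5.
\end{align*}
\end{thm}

\begin{thm}\label{thm:limit}
In the same setting, there is a unique probability measure $\mu_{k,p}$ with moments $M_\ell$, and almost surely
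\[
\sup_{x\in\R}\big|\mu_n((-\infty,x])-\mu_{k,p}((-\infty,x])\big|\longrightarrow0.
\]
For every real polynomial $f$ there is $\sigma^2(f)\ge0$ such that, in distribution,
\[
\sqrt n\Big(\int f\,d\mu_n-\int f\,d\mu_{k,p}\Big)\longrightarrow\mathcal N\big(0,\sigma^2(f)\big).
\]
If $k\ge4$ and $0<p<1$, then $\sigma^2(f)>0$ exactly when $\deg f\ge3$. For all $k$ and $p$,
\[
\sigma^2(x^3)=\tfrac92k(k-2)q^3(1-q^3)+\tfrac32k(k-2)(7k-22)pq^5.
\]
\end{thm}

\begin{thm}\label{thm:structure}
Let $k\ge2$ be even and $p\in[0,1]$.
\begin{enumerate}[(a)]
\item If $p>0$, the support of $\mu_{k,p}$ is $\R$.
\item If $k=2$ and $p>0$, the atoms of $\mu_{k,p}$ are exactly the totally real algebraic integers.
\item If $0<p<1$ and $\theta=q^{2k-1}e^{-kp}$, then
\[
\frac{p^3\theta^2}{q^3(1-\theta)^2}\le\mu_{k,p}(\{-1\})\le kp.
\]
As $p\to0$ with $k$ fixed, the lower bound is asymptotic to $p/(3k-1)^2$.
\item The law $\mu_{k,p}$ has no atoms if and only if $p=0$, or $p=1$ and $k\ge4$.
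\item The continuous part of $\mu_{k,p}$ has mass at least $\big(1-\sqrt{2/k}\big)^2$.
\end{enumerate}
\end{thm}

Thus for $k\ge4$ and $0<p<1$ the law has both an atom and a continuous part, and the total mass of the atoms tends to $0$ as $k\to\infty$, uniformly in $p$. Part (e) gives no information when $k=2$.

\section{The Counting Sum}

\begin{notn}
Let $U_{e,t}$, for slots $e$ and $t\ge1$, be independent and uniform on $\Z_n$, independent of $\xi$, with $U_{e,1}=U_e$. For fixed $R\ge1$, the multigraph $H_R$ has the following $R+1$ edges of length $d$ for each slot $e=(i,d)$: the edge $i\to i+d$ of type $0$, and the edges $i\to U_{e,t}$ of type $t$ for $1\le t\le R$. Then $\tG\subset H_R$, and connected subgraphs of $H_R$ are patterns. Let $X_b$ be the number of connected subgraphs of $H_R$ that have at most $b$ edges and are not tree-like. When $R$ is not specified, it is $1$.

A \emph{placement} of a pattern $\Gamma$ is an injection $\phi:V(\Gamma)\to\Z_n$ with $\phi(v)-\phi(u)=d$ for every lattice edge $u\to v$ of length $d$.
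\end{notn}

\begin{lem}\label{lem:count}
Let $N_n(\Gamma)$ be the number of placements of a fixed pattern $\Gamma$. Then
\[
N_n(\Gamma)\,n^{-s(\Gamma)}=\begin{cases}n+O(1)&\text{if $\Gamma$ is tree-like},\\ O(1)&\text{otherwise.}\end{cases}
\]
For fixed $b$ and $R$, the expected number of connected subgraphs of $H_R$ with at most $b$ edges is $O(n)$, and $\E[X_b^2]=O(1)$.
\end{lem}

\begin{proof}
Let $n$ be large. If $\Gamma$ has a placement, the signed sum of the lengths around any cycle of lattice edges is a bounded multiple of $n$, hence zero. The placement then lifts to $\Z$, so $\Gamma$ is flat. If $\Gamma$ is flat, a placement is given by one shift for each cluster, and all but $O(n^{c(\Gamma)-1})$ choices of shifts give an injection. So $N_n(\Gamma)=n^{c(\Gamma)}(1+O(1/n))$. Contracting the clusters leaves a connected multigraph with $c(\Gamma)$ vertices and $s(\Gamma)$ edges. Hence $c(\Gamma)-s(\Gamma)\le1$, with equality exactly when every shortcut is a bridge. This proves the first claim.

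A placed pattern with types at most $R$ lies in $H_R$ with probability $n^{-s(\Gamma)}$, and there are finitely many such patterns with at most $b$ edges. This gives the bound $O(n)$, and also $\E X_b=O(1)$.

Finally, $X_b^2$ counts ordered pairs of subgraphs. Two vertex-disjoint placed patterns occur independently, so these pairs contribute at most $(\E X_b)^2$ to the mean. If the two subgraphs share a vertex, their union is connected and not tree-like, and each union comes from a bounded number of pairs. These pairs contribute $O(\E X_{2b})$.
\end{proof}

\section{The Computation of Probabilities}

The first lemma removes the dependence caused by the forbidden sets.

\begin{lem}\label{lem:coupling}
There is a coupling of $G_n$ and $\tG$ such that, for every $\ell\ge1$,
\[
\E\Big[\big(\Tr(A_n^\ell)-\Tr(\tA^\ell)\big)^2\Big]=O(1).
\]
\end{lem}

\begin{proof}
Run the algorithm with the coins $\xi_e$. When $\xi_e=1$, use the first of $U_{e,1},U_{e,2},\dots$ that is not forbidden. The output has law $SW(n,k,p)$. Put $R=2\ell+3$. Say that $e$ \emph{fails} if $\xi_e=1$ and $U_{e,1},\dots,U_{e,R}$ are all forbidden. Let $\Omega$ be the event that no slot fails.

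For $e=(i,d)$, delete the $R$ shortcuts of $e$ from $H_R$, and let $F_e$ consist of $i$ and its neighbors in what remains. The set $F_e$ is independent of $(U_{e,t})_{t\ge1}$. Its size is at most $1+k+mR$ plus a $\mathrm{Bin}(mRn,1/n)$ variable, so it has bounded moments. If no slot before $e$ fails, then the forbidden set at $e$ is contained in $F_e$. By considering the first failure,
\[
\Prob(\Omega^c)\le\sum_e\E\big[(|F_e|/n)^R\big]=O(n^{1-R}).
\]
Both traces are at most $n(nk)^\ell$, so $\Omega^c$ contributes $O(1)$ to the expectation.

On $\Omega$, both graphs are subgraphs of $H_R$. They use the same edge at the slot $e$ unless $U_{e,1}\in F_e$. In that case the type $1$ edge of $e$ is a loop, or has the same endpoints as another edge of $H_R$. A closed walk that lies in just one of the two graphs visits the source of such a slot. Adding the loop or the two parallel edges to the walk gives a connected subgraph with at most $\ell+2$ edges in which some shortcut is not a bridge. Each such subgraph carries a bounded number of walks of length $\ell$. So on $\Omega$ the traces differ by $O(X_{\ell+2})$, and Lemma \ref{lem:count} applies.
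\end{proof}

For the fluctuations we use the classical method of cumulants, as in \cite{Jan}.

\begin{lem}\label{lem:cumulant}
For fixed $\ell_1,\dots,\ell_r\ge1$, the joint cumulant of $\Tr(\tA^{\ell_1}),\dots,\Tr(\tA^{\ell_r})$ equals $Cn+O(1)$ for a constant $C$. When $r=1$, we have $C=M_{\ell_1}$.
\end{lem}

\begin{proof}
Consider the multigraph that contains all lattice edges and, for each slot, all $n$ possible shortcuts. For a closed walk $w$ in it, let $I_w$ be the indicator that $w$ lies in $\tG$. By multilinearity, the joint cumulant is the sum, over closed walks $w_1,\dots,w_r$ of lengths $\ell_1,\dots,\ell_r$, of
\[
\kappa(I_{w_1},\dots,I_{w_r})=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\E\Big[\prod_{j\in B}I_{w_j}\Big],
\]
where $\pi$ runs over the partitions of $\{1,\dots,r\}$. If the union of the walks is disconnected, the indicators split into two independent families and this cumulant vanishes. So we sum only over tuples with connected union.

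Fix $\pi=\{B_1,\dots,B_h\}$, and let $\Gamma_t$ be the union of the walks in $B_t$. The product of expectations is zero unless each $\Gamma_t$ uses at most one edge from each slot. In that case it equals $\prod_tq^{a(\Gamma_t)}(p/n)^{s(\Gamma_t)}$. Give the shortcuts of $\Gamma_t$ type $t$, and let $\Gamma$ be the union of the resulting graphs. Then $\Gamma$ is a pattern with $s(\Gamma)=\sum_ts(\Gamma_t)$. The product is therefore $n^{-s(\Gamma)}$ times a constant that depends only on the isomorphism class of $(\Gamma,w_1,\dots,w_r)$.

There are finitely many classes. The walks cover $\Gamma$, so the tuples in a class correspond bijectively to the placements of $\Gamma$. Lemma \ref{lem:count} now gives $Cn+O(1)$. For $r=1$ the coefficient of $n$ is \eqref{eq:M}.
\end{proof}

\section{The Limiting Moments}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
Lemmas \ref{lem:coupling} and \ref{lem:cumulant} give \eqref{eq:main}. By Lemma \ref{lem:cumulant}, the fourth central moment of $\Tr(\tA^\ell)$ is $O(n^2)$. Hence $\Prob(|\frac1n\Tr(\tA^\ell)-M_\ell|>\varepsilon)=O(n^{-2})$ for every $\varepsilon>0$. By Lemma \ref{lem:coupling} the same holds for $A_n$. The Borel-Cantelli lemma gives almost sure convergence for both matrices.

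By \cite[Theorem 3.1]{AIS}, $\tG$ converges locally to the full fuzz. So the number $Z_n$ of closed walks of length $\ell$ from a uniform vertex of $\tG$ converges in distribution to the corresponding number for the fuzz. Two walks from the same vertex trace a connected subgraph, so $\E[Z_n^2]=O(1)$ by Lemma \ref{lem:count}. The means therefore converge, and their limit is $M_\ell$.

It remains to evaluate \eqref{eq:M} for $\ell\le5$. A tree-like pattern has no loops or parallel edges, and its cycles consist of lattice edges. So $M_1=0$ and $M_2=2m(p+q)=k$. For $p=0$, the moment $M_\ell$ is the constant term $L_\ell$ of $(D(z)-1)^\ell$, where $D(z)=\sum_{|d|\le m}z^d$. Put $N=k+1$. By inclusion-exclusion, the constant terms of $D,\dots,D^5$ are
\[
1,\qquad N,\qquad\frac{3N^2+1}4,\qquad\frac{2N^3+N}3,\qquad\frac{115N^4+50N^2+27}{192}.
\]
Hence
\[
L_3=\frac{3k(k-2)}4,\quad L_4=\frac{2k^3-3k^2+7k}3,\quad L_5=\frac{5k(k-2)(23k^2+10k+72)}{192}.
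\]
A closed walk of length $3$ traces a triangle, so $M_3=L_3q^3$.

A closed walk of length $4$ traces an edge, a path with two edges, or a $4$-cycle. Single edges contribute $k$. Ordered pairs of distinct edges at a vertex have total weight $m(m-1)$ if both leave it, $2m^2$ if exactly one does, and $m^2-mq^2$ if both enter it. Each ordered pair accounts for two walks. So the first two cases contribute $2k^2-kq^2$. The cycles contribute a constant times $q^4$, and the case $p=0$ shows that the constant is $L_4-2k^2+k$.

A closed walk of length $5$ traces a triangle, a triangle with a pendant edge, or a $5$-cycle. There are $L_3/6$ lattice triangles per vertex. Each carries $30$ walks, and each pendant edge adds $10$. The possible pendant edges are $3m-3$ outgoing slots, $3m-3$ incoming lattice edges, and the incoming shortcuts. Their total weight is $(3m-3)(1+q)+3mp=3(k-1-q)$. So the first two cases contribute $5L_3(k-q)q^3$, and the cycles contribute $(L_5-5L_3(k-1))q^5$. Substituting the values of $L_\ell$ gives the stated formulas.
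\end{proof}

The next lemma is a form of L\"uck approximation \cite{Luck,ATV}. We include a proof because we need it for polynomials that are not given as characteristic polynomials of graphs. The \emph{root measure} of a polynomial is the uniform probability measure on its roots, counted with multiplicity.

\begin{lem}\label{lem:luck}
Let $\nu_j$ be the root measures of monic integer polynomials with only real roots. Suppose that $\int x^2\,d\nu_j\le K$ for all $j$, and that $\nu_j\to\nu$ weakly. Then $\nu_j(\{\lambda\})\to\nu(\{\lambda\})$ for every $\lambda\in\R$.
\end{lem}

\begin{proof}
The product of $x-y$ over all ordered pairs of unequal roots, with multiplicity, is a nonzero algebraic integer fixed by the Galois group. So its absolute value is at least $1$. Since $\log^+|x-y|\le|x|+|y|$, it follows that for $\varepsilon<1/2$,
\[
(\nu_j\otimes\nu_j)\{0<|x-y|<2\varepsilon\}\le h(\varepsilon):=\frac{2\sqrt K}{\log(1/(2\varepsilon))}.
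\]
Put $\alpha=\nu(\{\lambda\})$. Weak convergence gives $\limsup\nu_j(\{\lambda\})\le\alpha$, so we may assume $\alpha>0$. Let $J=(\lambda-\varepsilon,\lambda+\varepsilon)$, and let $b_j$ be the largest mass of an atom of $\nu_j$ in $J$. Then $\nu_j(J)^2-b_j\nu_j(J)\le h(\varepsilon)$ and $\liminf\nu_j(J)\ge\alpha$. Hence $\liminf b_j\ge\alpha-h(\varepsilon)/\alpha$, which exceeds $\alpha/2$ for small $\varepsilon$.

Conjugate roots have equal mass. So an atom of mass at least $\alpha/2$ has degree at most $2/\alpha$, and its conjugates have absolute value at most $\sqrt{2K/\alpha}$. There are finitely many such algebraic integers, and for small $\varepsilon$ none lies in $J\setminus\{\lambda\}$. Thus $b_j=\nu_j(\{\lambda\})$ for large $j$. Now let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Let $\Delta$ be the diagonal matrix of row sums of $\tA$. Both $\Delta+\tA$ and $\Delta-\tA$ are positive semidefinite, so the min-max principle gives $\Tr(\tA^{2r})\le2\Tr(\Delta^{2r})$. Each row sum is at most $k$ plus a $\mathrm{Bin}(mn,1/n)$ variable, so it has a bounded exponential moment. Hence $M_{2r}\le C(2r)!$ with $C$ independent of $r$, and Carleman's condition holds. The method of moments gives the existence and uniqueness of $\mu_{k,p}$, and almost sure weak convergence of $\mu_n$. By Lemma \ref{lem:luck} the masses of all points converge too. Together these facts give uniform convergence of the distribution functions.

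By Lemma \ref{lem:cumulant}, the variable $n^{-1/2}(\Tr f(\tA)-n\int f\,d\mu_{k,p})$ has mean tending to $0$, variance tending to a limit $\sigma^2(f)$, and higher cumulants tending to $0$. So it is asymptotically normal, and Lemma \ref{lem:coupling} transfers this to $A_n$.

If $\deg f\le2$, then $\Tr f(A_n)$ is not random and $\sigma^2(f)=0$. Now let $k\ge4$ and $0<p<1$, and let $f$ have degree $r\ge3$ and leading coefficient $\alpha$. Put $\eta_e=1-\xi_e$. The conditional mean $g=\E[\Tr f(\tA)\mid\xi]$ is a multilinear polynomial of degree at most $r$ in the $\eta_e$. Indeed, each lattice edge of a walk gives a factor $\eta_e$, and each shortcut gives a factor $(1-\eta_e)/n$.

The lattice has an $r$-cycle on $\{0,\dots,r-1\}$, which goes up through the even numbers and down through the odd ones. Let $S$ be its set of slots. The monomial $\prod_{e\in S}\eta_e$ comes only from walks that use each slot of $S$ exactly once. There are $2r$ such walks without shortcuts. A shortcut traversed once by a closed walk is not a bridge, so the pattern of any other such walk has $c(\Gamma)\le s(\Gamma)$. One of its clusters is pinned by $S$, so these walks have total weight $O(1/n)$. The coefficient of the monomial is thus $2r\alpha+O(1/n)$.

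Since $r$ is the top degree, this is also the coefficient of $\prod_{e\in S}(\eta_e-q)$ in the orthogonal expansion of $g$. The same holds for the $n$ rotations of $S$. As $\Var\Tr f(\tA)\ge\Var g$, we get $\sigma^2(f)\ge4r^2\alpha^2(pq)^r>0$.

Finally, for any $k$ and $p$, let $Y$ be the number of lattice triangles whose three edges are kept. Then $\Tr(\tA^3)=6Y+O(X_3)$. A lattice edge of length $d$ lies in $k-1-d$ lattice triangles, and two triangles share at most one edge. So for large $n$,
\[
\frac{\Var Y}n=\frac{m(m-1)}2(q^3-q^6)+\sum_{d=1}^m(k-1-d)(k-2-d)\,(q^5-q^6).
\]
Here $\sum_d(k-1-d)(k-2-d)=m(m-1)(7m-11)/3$. Multiplying by $36$ gives $\sigma^2(x^3)$.
\end{proof}

\section{The Support and the Atoms}

From now on $\mu=\mu_{k,p}$. The mean eigenvalue distribution of $\tA$ converges weakly to $\mu$, since its moments converge. So for every closed set $J$,
\begin{equation}\label{eq:closed}
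\mu(J)\ge\limsup_{n\to\infty}\frac1n\,\E\big[\#\{\text{eigenvalues of $\tA$ in $J$}\}\big].
\end{equation}
We apply this to finitely supported eigenvectors and approximate eigenvectors, a device familiar from quantum percolation \cite{CCFST}.

\begin{lem}\label{lem:plant}
Let $p>0$ and $\varepsilon\ge0$. Let $T$ be a finite oriented tree with out-degrees at most $m$, and let $A_T$ be its symmetric adjacency matrix. Suppose that a unit vector $\psi$ is supported on a set $I$ of vertices of out-degree exactly $m$, and that $\|(A_T-\lambda)\psi\|\le\varepsilon$. Then $\mu([\lambda-\varepsilon,\lambda+\varepsilon])>0$.
\end{lem}

\begin{proof}
Assign lengths so that $T$ is a proper pattern made of shortcuts. Call a placement $\phi$ \emph{good} if the placed tree lies in $\tG$, no other shortcut ends in $\phi(T)$, and all lattice edges that end in $\phi(I)$ are rewired. If the points of $\phi(T)$ are more than $k$ apart on the ring, this has probability
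\[
(1+o(1))\,(p/n)^{|T|-1}\,p^{m|I|}\,e^{-mp|T|}.
\]
So the expected number of good placements is at least a positive constant times $n$. Every vertex of a good placement has degree at most $k+|T|$. Each good placement therefore meets a bounded number of others, and we can select a fixed proportion of them that are vertex-disjoint.

In a good placement, the only edges at $\phi(I)$ are those of $T$. So $\tA-\lambda$ sends the copy of $\psi$ to the copy of $(A_T-\lambda)\psi$. On the span of the selected copies of $\psi$ we thus have $\|(\tA-\lambda)v\|\le\varepsilon\|v\|$. By the min-max principle, $\tA$ has at least as many eigenvalues in $[\lambda-\varepsilon,\lambda+\varepsilon]$ as there are selected placements. Apply \eqref{eq:closed}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}(a) and (b)]
Given $\lambda\in\R$, choose an integer $b\ge m$ with $|\lambda|\le2\sqrt b$. The $(b+1)$-regular tree has spectrum $[-2\sqrt b,2\sqrt b]$ by \cite{Kes}. So for every $\varepsilon>0$ it has a finitely supported unit vector $\psi$ that is an eigenvector for $\lambda$ up to an error of norm at most $\varepsilon$. Working outward from a root, orient the tree so that every out-degree is $m$. Apply Lemma \ref{lem:plant} to a finite subtree containing the support of $\psi$ and its neighbors. This proves (a).

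By Theorem \ref{thm:limit}, every atom of $\mu$ is an eigenvalue of some $A_n$, and hence a totally real algebraic integer. Conversely, Salez \cite{Sal} proved that every totally real algebraic integer $\lambda$ is an eigenvalue of a finite tree. Take two copies of this tree, join a pair of corresponding vertices to a new vertex, and orient all edges toward the new vertex. Put the eigenvector on one copy, its negative on the other, and $0$ on the new vertex. When $m=1$, Lemma \ref{lem:plant} applies with $\varepsilon=0$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}(c)]
Let $A^\circ$ be the adjacency matrix of the ring lattice. Its eigenvalues are values of a trigonometric polynomial of degree $m$, so they have multiplicity at most $k$. Each rewiring changes the matrix by rank at most $2$. Hence $\E\mu_n(\{\lambda\})\le kp+k/n$. By Theorem \ref{thm:limit},
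\begin{equation}\label{eq:upper}
\mu(\{\lambda\})\le kp\qquad\text{for all $\lambda\in\R$ and $p\in[0,1]$.}
\end{equation}

For the lower bound, fix $K$. For $i\in\Z_n$ and $1\le L\le K$, put $u_j=i+j(k+1)$ and $v=u_{L-1}+1$. We call the set $V=\{u_j,u_j+1:0\le j<L\}$ a \emph{chain} of length $L$ with last vertex $v$. Exactly $(2k-1)L$ lattice edges meet $V$. Among them are the \emph{first edge} $i-m\to i$ and the \emph{last edge} $v\to v+m$. Let
\[
g=\sum_{j=0}^{L-1}(\mathbf e_{u_j+1}-\mathbf e_{u_j}),
\]
where $\mathbf e_u$ is the coordinate vector at $u$. The vector $(A^\circ+1)\mathbf e_u$ is the indicator of $\{u-m,\dots,u+m\}$, and $u_j+1+m=u_{j+1}-m$. So the sum telescopes:
\[
(A^\circ+1)g=\mathbf e_{v+m}-\mathbf e_{i-m}.
\]

Suppose that no shortcut ends in $V$, that the first edge is rewired, and that all lattice edges meeting $V$ other than the first and last are kept. If the last edge is kept, we call the chain \emph{open}, and then $(\tA+1)g=\mathbf e_{v+m}$. If it is rewired, we call the chain \emph{closed}, and then $(\tA+1)g=\mathbf e_{U_{(v,m)}}$. A closed chain with last vertex $v$ and an open chain with last vertex $v'$ form a \emph{match} if $U_{(v,m)}=v'+m$. Their vectors $g$ and $g'$ then satisfy $(\tA+1)(g-g')=0$.

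These vectors are linearly independent. Indeed, in an open or closed chain the lattice edge of length $m$ entering $u_j$ is rewired only for $j=0$. So such a chain is determined by its last vertex, and a match is determined by $v$. Among the vertices of the two chains, only $v$ has its own slot of length $m$ rewired. Hence $g-g'$ equals $1$ at $v$, while the vectors of all other matches vanish there.

Two given chains of lengths $L$ and $L'$, more than $k$ apart on the ring, form a match with probability
\[
(1+o(1))\,\frac{p^2}{q^2}\theta^L\cdot\frac pq\theta^{L'}\cdot\frac1n.
\]
There are $(1+o(1))n^2$ such pairs. By \eqref{eq:closed}, $\mu(\{-1\})\ge(p/q)^3\big(\sum_{L=1}^K\theta^L\big)^2$. Let $K\to\infty$. The last assertion of (c) follows from $1-\theta\sim(3k-1)p$.
\end{proof}

To exclude atoms when $p=1$ and $k\ge4$, we show that deleting vertices cannot create too many small trees.

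\begin{lem}\label{lem:tough}
Let $p=1$ and $m\ge2$, and fix $\varepsilon>0$ and $K\ge2$. With probability tending to $1$, there is no vertex set $W$ with $|W|\ge\varepsilon n$ such that at least $|W|$ components of the multigraph $\tG-W$ are trees with between $2$ and $K$ vertices.
\end{lem}

\begin{proof}
We count choices of $W$ together with exactly $|W|$ such components. Let $|W|=\alpha n$, and let $c_j=\alpha n\pi_j$ of the components have $j$ vertices, so that $\sum_j\pi_j=1$. Let $\beta n=\sum_jjc_j$ and $\rho=1-\alpha-\beta$. Then $\beta\ge2\alpha$, so $\alpha\le1/3$.

If a given set of $j$ vertices is a tree component, then $j-1$ of its $mj$ slots form a spanning tree and the others end in $W$. By Cayley's formula, the probability of this is at most
\[
j^{j-2}(2m/n)^{j-1}\alpha^{mj-j+1}\le j^{j-2}(4/n)^{j-1}\alpha^{j+1},
\]
where we used $(m/2)3^{2-m}\le1$. The slots of the remaining $\rho n$ vertices must avoid the chosen components, which has probability at most $(\rho+\alpha)^{2\rho n}$. All these events concern different slots. The sets can be chosen in
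\[
\frac{n!}{(\alpha n)!\,(\rho n)!\,\prod_jc_j!\,(j!)^{c_j}}
\]
ways. By Stirling's formula, the expected count is at most $\exp(n\Phi+O(\log n))$, where
\[
\Phi=\rho\log\frac{(\rho+\alpha)^2}\rho+(\beta-\alpha)\log(4\alpha)+\alpha+\alpha\sum_{j=2}^K\pi_j\log\frac{j^{j-2}e^{-j}}{j!\,\pi_j}.
\]
We use the classical identity $\sum_{j\ge1}j^{j-2}e^{-j}/j!=1/2$, whose first term is $1/e$. By Jensen's inequality, the last two terms of $\Phi$ add up to at most $\alpha\log(e/2-1)<-1.02\,\alpha$.

If $\alpha\le1/4$, the first term of $\Phi$ is at most $\rho\log(1+\alpha/\rho)\le\alpha$, and the second is at most $0$. If $1/4<\alpha\le1/3$, then both $\rho+\alpha$ and $\beta-\alpha$ are at most $1-2\alpha<1/2$. The first two terms then add up to at most
\[
\rho\log\frac1{4\rho}+\frac12\log\frac43\le\frac1{4e}+\frac12\log\frac43<0.24<\alpha.
\]
In both cases $\Phi\le-0.02\,\varepsilon$. A union bound over the polynomially many choices of $(c_j)$ completes the proof.
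\end{proof}

The link between atoms and such components appears in the work of Salez \cite{Sal2} and of Bencs and M\'esz\'aros \cite{BM}. Like the latter, we use the matching polynomial. For a simple graph $G$ on $n$ vertices this is $\sum_j(-1)^jN_jx^{n-2j}$, where $N_j$ is the number of matchings with $j$ edges. We need three known facts.
\begin{enumerate}
\item Its roots are real \cite{HL}. The sum of their $\ell$th powers counts a set of closed walks of length $\ell$ in $G$, and this set contains every closed walk of length $\ell$ whose edges form a tree \cite{God}.
\item If $\lambda$ is a root of multiplicity $r\ge1$, then there is a vertex set $W$ such that at least $|W|+r$ components of $G-W$ have $\lambda$ as a root of their matching polynomial. This is part of the Gallai-Edmonds theorem of Ku and Chen \cite{KC}.
\item Let each of $n$ vertices be joined to two distinct other vertices, chosen uniformly and independently for different vertices. The resulting graph has a perfect matching with probability tending to $1$ as $n\to\infty$ through even values \cite{Fr}.
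\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:structure}(d)]
By (b), (c) and \eqref{eq:upper}, it remains to show that $\mu$ has no atoms when $p=1$ and $m\ge2$. Let $G'_n$ be the simple graph obtained from $\tG$ by deleting loops and merging parallel edges. Let $\nu_n$ be the root measure of its matching polynomial. All edges of $\tG$ are shortcuts, so its tree-like subgraphs are trees. By fact (1),
\[
n\int x^\ell\,d\nu_n=\Tr(\tA^\ell)+O(X_{\ell+1}).
\]
The error term covers the walks that do not trace a tree, and those that use an edge parallel to another. By Lemma \ref{lem:count}, $X_b/n\to0$ almost surely for every $b$. So the moments of $\nu_n$ converge to those of $\mu$, and Lemma \ref{lem:luck} gives $\nu_n(\{\lambda\})\to\mu(\{\lambda\})$ almost surely.

The multiplicity of the root $0$ is the number of vertices missed by a maximum matching. The slots of lengths $1$ and $2$ give the graph of fact (3), once we resample them at each vertex $i$ for which $i$, $U_{(i,1)}$ and $U_{(i,2)}$ are not distinct. The expected number of such vertices is $O(1)$. Hence $\mu(\{0\})=0$.

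Suppose that $\lambda\ne0$ and $\mu(\{\lambda\})>4\varepsilon>0$, and put $K=\lceil1/\varepsilon\rceil$. Almost surely, for large $n$, fact (2) gives a set $W$ and at least $|W|+4\varepsilon n$ components of $\tG-W$. None of them is a single vertex, because $\lambda\ne0$. At most $\varepsilon n$ of them have more than $K$ vertices, and at most $X_K=o(n)$ of the others fail to be trees. If $|W|\ge\varepsilon n$, we have the configuration excluded by Lemma \ref{lem:tough}. Otherwise keep $\lceil\varepsilon n\rceil$ of the small tree components, and enlarge $W$ to size $\lceil\varepsilon n\rceil$ using vertices of the other ones. This again gives the excluded configuration, a contradiction.
\end{proof}

\section{The Continuous Part}

Bordenave, Sen and Vir\'ag \cite{BSV} obtained a continuous part for random trees from invariant families of infinite paths. They also introduced the monotone labelling method, which was strengthened in \cite{Bor}. For $k\ge4$ and $p<1$ our local limit is not a tree. We use an algebraic relative of their labelling argument: we put phases on the edges, which do not change $\mu$, and then let the phases degenerate until only one long path remains.

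In this section $p>0$ and $m\ge2$, and $\gamma=(1-m^{-1/2})^2$. A \emph{long edge} is a kept lattice edge of length $m$. A \emph{fast path} is a directed path in $\tG$ made of long edges and shortcuts. We find one by depth-first search, following the approach of \cite{AKS,KS} to long paths in Erd\H{o}s-R\'enyi graphs.

\begin{lem}\label{lem:path}
If $\Lambda_n$ is the largest number of vertices on a fast path, then $\liminf\E\Lambda_n/n\ge\gamma$.
\end{lem}

\begin{proof}
Let $Y_1,Y_2,\dots$ be independent and uniform on $\Z_n$, independent of $\xi$. To \emph{draw} is to read the next unused $Y_j$. To \emph{try} a vertex is to push it on a stack if it has never been pushed, and to do nothing otherwise. Start with an empty stack and repeat the following steps.
\begin{itemize}
\item If the stack is empty, draw a vertex and try it.
\item If all slots of the top vertex have been examined, pop it.
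\item Otherwise examine its next slot $e$, always beginning with the slot of length $m$. If $\xi_e=1$, draw a vertex, use it as $U_e$, and try it. If $e$ gives a long edge, try the head of that edge.
\end{itemize}
Fix $\tau>0$, put $t=\lfloor\tau pn\rfloor$, and stop just before draw number $t+1$. Give fresh uniform values to the $U_e$ not yet assigned. This generates $\tG$ with the correct law, and the stack is always a fast path.

At most $t+1$ of the examined slots are rewired. Whether a slot is examined does not depend on its own coin, so the expected number of examined slots is at most $(t+1)/p$. Each popped vertex has $m$ examined slots. Hence the expected number of popped vertices is at most $\tau n/m+O(1)$.

Whenever a draw is about to be made, the slot of length $m$ of every pushed vertex has been examined. So the final set of pushed vertices contains $Y_1,\dots,Y_t$ and is closed under following long edges. Given a vertex $v$, let $L$ be the number of vertices, including $v$, from which $v$ can be reached along directed long edges. Then $\Prob(L=j)=pq^{j-1}$ for $1\le j<n/m$. Since $\xi$ is independent of the $Y_j$,
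\[
\Prob(v\text{ is never pushed})\le\E\Big[\Big(1-\frac Ln\Big)^t\Big]\longrightarrow\sum_{j\ge1}pq^{j-1}e^{-\tau pj}.
\]
The limit equals $p/(e^{\tau p}-1+p)$, which is at most $1/(1+\tau)$. The expected final size of the stack is therefore at least $\big(\frac\tau{1+\tau}-\frac\tau m-o(1)\big)n$. Take $\tau=\sqrt m-1$.
\end{proof}

\begin{notn}
Fix a realization of $\tG$. Let $z$ be a nonzero complex number, and let $y=(y_e)$ assign a nonzero complex number to each shortcut. For $e=(i,d)$, put $\omega_e=z^d$ if $e$ is kept and $\omega_e=y_e$ if it is rewired. Define
\[
A(z,y)=\sum_{e=(i,d)}\big(\omega_eE_{i,T_e}+\omega_e^{-1}E_{T_e,i}\big).
\]
\end{notn}

\begin{lem}\label{lem:phase}
If $z$ and all $y_e$ have modulus $1$, then $A(z,y)$ is Hermitian and
\[
\Tr\big(A(z,y)^\ell\big)=\Tr(\tA^\ell)+O(X_\ell),
\]
uniformly in $z$ and $y$.
\end{lem}

\begin{proof}
The trace is a sum of weights of modulus $1$, one for each closed walk. It suffices to show that the weight is $1$ when the walk traces a tree-like pattern. Each shortcut is then a bridge, so it is crossed equally often in both directions and the factors $y_e$ cancel. Since the shortcuts join the clusters in a tree, we can shift the map $x$ on each cluster so that it takes equal values at the two ends of every shortcut. The exponent of $z$ is then the sum of the increments of $x$ along a closed walk, which is zero.
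\end{proof}

\begin{lem}\label{lem:rank}
Suppose that the long edges contain no cycle, and that there is a fast path $P$ on $\Lambda$ vertices. Let $Q$ be a monic polynomial of degree $b<\Lambda$. Then $\rank Q(A(z,y))\ge\Lambda-b$ for some $(z,y)$.
\end{lem}

\begin{proof}
Let $B_0$ be the directed adjacency matrix of $P$, and let $B_1$ be that of the long edges not on $P$. Then $\rank B_0^b=\Lambda-b$. Rank is lower semicontinuous, so $\rank(B_0+\delta B_1)^b\ge\Lambda-b$ for some $\delta>0$.

The long edges form disjoint directed paths. We can therefore conjugate $B_0+\delta B_1$ by an invertible diagonal matrix so that every long edge gets weight $1$. Call the result $B$, and let $\beta_e\ne0$ be the new weight of a shortcut $e$ of $P$. Put $y_e=\beta_ez^m$ for these shortcuts, and $y_e=1$ for all others. As $z\to\infty$, we have $z^{-m}A(z,y)\to B$, and hence $z^{-mb}Q(A(z,y))\to B^b$. Since $\rank B^b\ge\Lambda-b$, lower semicontinuity gives the claim for large $z$.
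\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}(e)]
The claim is trivial for $k=2$, and follows from \eqref{eq:upper} for $p=0$. So let $p>0$ and $m\ge2$. It suffices to show that $\mu(J)\le1-\gamma$ for every nonempty finite set $J\subset\R$. Let $Q(x)=\prod_{\lambda\in J}(x-\lambda)$, and fix $0<\varepsilon<\gamma/2$.

Since $\Lambda_n\le n$, Lemma \ref{lem:path} gives $\Prob(\Lambda_n\ge(\gamma-2\varepsilon)n)\ge\varepsilon$ for large $n$. The long edges contain a cycle with probability at most $mq^{n/m}$. For each $\ell$, we have $\frac1n\Tr(\tA^\ell)\to M_\ell$ and $X_\ell/n\to0$ in probability. By a diagonal argument we can choose one realization for each large $n$ such that
\begin{enumerate}
\item $\Lambda_n\ge(\gamma-2\varepsilon)n$, and the long edges contain no cycle;
\item $\frac1n\Tr(\tA^\ell)\to M_\ell$ and $X_\ell/n\to0$ for every $\ell$.
\end{enumerate}

Fix $n$. By Lemma \ref{lem:rank}, some minor of $Q(A(z,y))$ of order $\Lambda_n-|J|$ is a nonzero Laurent polynomial in $(z,y)$. Let $\mathcal R_N$ be the set of points $(z,y)$ all of whose coordinates are $N$th roots of unity. A fixed nonzero Laurent polynomial vanishes on a proportion of $\mathcal R_N$ that tends to $0$ as $N\to\infty$. Choose $N=N(n)$ so that this proportion is at most $1/n$ for our minor. Wherever the minor is nonzero, the Hermitian matrix $A(z,y)$ has at most $n-\Lambda_n+|J|$ eigenvalues in $J$.

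Let $\nu_n$ be the root measure of the polynomial
\[
\prod_{(z,y)\in\mathcal R_N}\det\big(x-A(z,y)\big).
\]
We have just shown that $\nu_n(J)\le1-\gamma+2\varepsilon+o(1)$. The polynomial is monic and has only real roots. Its coefficients are algebraic integers fixed by the Galois group, which permutes $\mathcal R_N$, so they are integers. By Lemma \ref{lem:phase} and property (2), the moments of $\nu_n$ converge to those of $\mu$. So $\nu_n\to\mu$ weakly, and Lemma \ref{lem:luck} gives
\[
\mu(J)=\lim_{n\to\infty}\nu_n(J)\le1-\gamma+2\varepsilon.
\]
Letting $\varepsilon\to0$ completes the proof of Theorem \ref{thm:structure}.
\end{proof}

\end{document}
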